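\documentclass[10pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfn}{\triangleq}

\begin{document}

\title{A Short Achievability Proof for Fixed-Point-Free Posterior Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shayevitz and Feder that posterior matching achieves the mutual information of a memoryless channel with noiseless feedback. The proof treats the original deterministic scheme, including input constraints. It assumes only that the mutual information is finite and that the posterior matching kernel has no fixed point, without which no positive rate is achieved. The regularity, ergodicity and capacity assumptions of the original theorem are not needed. There are two steps: a martingale argument shows that the posterior quantiles converge to the message point, and a telescoping product gives their speed. The original theorem also asserts achievability for every individual message point, over a certain family of continuous channels. We show by a counterexample that this clause is false as stated, and prove it under the added condition that the encoder's state cannot be trapped in a null set.
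\end{abstract}

\section{Introduction}

Noiseless feedback leaves the capacity of a memoryless channel unchanged, but it allows capacity to be reached by very simple rules. The classical instances are the Horstein scheme for the Binary Symmetric Channel (BSC)~\cite{horstein} and the Schalkwijk--Kailath scheme for the Additive White Gaussian Noise (AWGN) channel~\cite{SK}. Shayevitz and Feder~\cite{SF} recognized both as cases of \textit{posterior matching}, in which the transmitter evaluates the receiver's posterior c.d.f.\ at the message point and shapes the result to a prescribed input distribution. Their main theorem says that this achieves every rate below the mutual information, for three families $\Omega_A,\Omega_B,\Omega_C$ of input/channel pairs. Its proof is long. It builds a contraction on a space of c.d.f.'s, uses a regularity condition to show that nearby trajectories separate, and restarts the contraction at the time of separation. An ergodic decomposition is then needed for $\Omega_B$, and Harris recurrence for $\Omega_C$.

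Simpler arguments followed, mostly for modified schemes. Coleman~\cite{coleman} proposed a stochastic control viewpoint. For discrete channels, Naghshvar, Javidi and Wigger~\cite{NJW} analyzed a variable-length variant, and Li and El Gamal~\cite{LEG} a variant with a shared random shift. Shayevitz and Feder~\cite{SF2} used that shift to obtain a simpler proof for general alphabets, under monotonicity and moment assumptions, by coupling random walks. That proof does not apply to the deterministic scheme. The closest work on the deterministic scheme is by Mesa, Ma, Gorantla and Coleman~\cite{MMGC}. Using change of measure and martingale convergence, they show in any dimension that recoverability of the message, achievability of capacity, and ergodicity of the encoder's state (in the sense of a trivial tail) are equivalent. That criterion leaves ergodicity to be verified, and ergodicity is not among the assumptions defining $\Omega_B$.

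In this paper we work directly from the absence of fixed points. The argument consists of Lemmas~\ref{lem:conv} and~\ref{lem:speed}, supported by an elementary covering bound and three textbook theorems. It needs no randomization and no distinction between the families. The idea is to follow a posterior quantile rather than a point at a prescribed distance from the message. Once the quantile is known to converge to the message point, at whatever speed, two things follow. The encoder's state is a function of the i.i.d.\ outputs, and so is ergodic. Also, the reciprocal of the quantile's error factors into difference quotients that converge to the one-step posterior density, whose mean logarithm is the mutual information.

The ingredients have precedents. Posterior quantiles are the endpoints produced by the reversed iteration decoder of~\cite{SF}. Telescoping of interval lengths and the Hardy--Littlewood inequality both appear in~\cite{SF2}. The link between recoverability and ergodicity is in~\cite{MMGC}, and proving convergence to a point mass by a martingale is in the tradition of Furstenberg~\cite{furstenberg}. The truncation in Lemma~\ref{lem:speed} is that of Maker~\cite{maker} and Breiman~\cite{breiman}. Its combination with differentiation and a maximal inequality is a known method in the dimension theory of stationary measures, see Lessa~\cite{lessa} and Ledrappier and Lessa~\cite{LL}. Our contribution is to assemble these into a proof that needs only the fixed-point condition.

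One clause of the theorem in~\cite{SF} cannot be proved as it stands. It asserts that for pairs in $\Omega_C$ the scheme succeeds for \textit{every} value of the message point. We exhibit a pair in $\Omega_C$ for which this fails under any decoding rule. We then prove the clause under an additional condition, which is implied by the recurrence property invoked in~\cite{SF} and holds in all four examples to which the clause is applied there.

Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:fam} recalls the three families. The main theorem is stated and proved in Section~\ref{sec:main}. Individual message points are treated in Section~\ref{sec:pointwise}, and Section~\ref{sec:disc} closes with a discussion.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and a Covering Bound}

We write $\U$ for the uniform distribution on $(0,1)$, $|J|$ for the length of an interval, and $Y^n=(Y_1,\ldots,Y_n)$. Logarithms are to base $2$. The inverse c.d.f.\ of a random variable (r.v.) $X$ is $F_X^{-1}(t)\dfn\inf\{x:F_X(x)>t\}$. If $\Theta\sim\U$ then $F_X^{-1}(\Theta)\sim P_X$, and if $F_X$ is continuous then $F_X(X)\sim\U$.

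The following form of the Hardy--Littlewood inequality says that a c.d.f.\ rarely has a nearly flat chord at a point drawn from it.

\begin{lemma}\label{lem:max}
Let $\mu$ be a distribution on $(0,1)$ with a continuous c.d.f.\ $F$, and let
\[
c(\theta)\dfn\inf_{t\in[0,1],\;t\neq\theta}\frac{F(t)-F(\theta)}{t-\theta}.
\]
Then $\mu\{c<\eps\}\leq 2\eps$ for every $\eps>0$.
\end{lemma}
\begin{proof}
Call an open interval $J\subseteq(0,1)$ \textit{light} if $\mu(J)<\eps|J|$. If $c(\theta)<\eps$ then $\theta$ is an endpoint of a light interval, and by continuity it lies inside a slightly larger one. Any compact subset of the union of all light intervals is covered by finitely many of them. A minimal subcover $\{J_i\}$ covers no point more than twice, since of three intervals with a common point, one lies in the union of the other two. The compact set therefore has mass at most $\eps\sum_i|J_i|\leq2\eps$, and hence so does the union.
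\end{proof}

\subsection{Communication with Feedback}

We use the definitions of~\cite{SF}. An \textit{input/channel pair} $(P_X,P_{Y|X})$ consists of an input distribution and a memoryless channel over real alphabets, with $I\dfn I(X;Y)<\infty$. The transmitter holds a \textit{message point} $\Theta_0\sim\U$, and its input $X_n$ is a function of $(\Theta_0,Y^{n-1})$. A \textit{decoding rule} maps $Y^n$ to an open interval $\Delta_n\subseteq(0,1)$. A rate $R>0$ is \textit{achieved} if
\begin{equation}\label{eq:ach}
\Prob\big(\Theta_0\in\Delta_n,\ |\Delta_n|\leq2^{-nR}\big)\longrightarrow1 .
\end{equation}
It is achieved \textit{within the input constraint} $(\eta,b)$ if moreover $\lim_n\frac1n\sum_{k=1}^n\eta(X_k)\leq b$ a.s. Let $\Prob_\theta$ denote the law of the transmission when $\Theta_0=\theta$. The rate is \textit{pointwise achieved} if (\ref{eq:ach}) holds under $\Prob_\theta$ for every $\theta\in(0,1)$.

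The \textit{optimal fixed rate} rule selects an interval of length $2^{-nR}$ with the largest posterior probability. The \textit{optimal variable rate} rule with target error probabilities $\delta_n$ selects a shortest interval with posterior probability at least $1-\delta_n$. The latter is said to achieve $R$ if it does so for some sequence $\delta_n\to0$, which may not depend on the message point.

\subsection{Three Classical Theorems}

Beyond basic measure theory and the elementary properties of mutual information, we use the following.
\begin{itemize}
\item \textit{Martingale convergence.} For any event $A$, $\Prob(A|Y^n)\to\Prob(A|Y_1,Y_2,\ldots)$ a.s.
\item \textit{Lebesgue differentiation.} If $f$ is integrable on $(0,1)$, then $t\mapsto\int_0^tf$ has derivative $f(t)$ at almost every $t$.
\item \textit{The ergodic theorem.} If $\{V_n\}$ is stationary and ergodic and $\varphi(V_1,V_2,\ldots)$ is integrable, then the averages $\frac1n\sum_{k=1}^n\varphi(V_k,V_{k+1},\ldots)$ converge a.s.\ to its mean. If $\{Y_n\}$ is i.i.d.\ and $\psi$ is measurable, then $V_n=\psi(Y_n,Y_{n+1},\ldots)$ is stationary and ergodic.
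\end{itemize}

\section{The Posterior Matching Scheme}\label{sec:scheme}

Let $\Theta\sim\U$, and let $Y$ be the channel's response to $X=F_X^{-1}(\Theta)$. Then $I(\Theta;Y)=I<\infty$. Hence $\Theta$ has a conditional density $f_y$ given $Y=y$, and $\log f_Y(\Theta)$ is integrable with
\begin{equation}\label{eq:MI}
\E\log f_Y(\Theta)=I .
\end{equation}
The \textit{kernel} is the family of continuous c.d.f.'s $F_y(t)\dfn\int_0^tf_y$, for $t\in[0,1]$.\footnote{In~\cite{SF} the output is also normalized to a uniform r.v.\ $\Phi$. It determines $Y$ and is obtained from $Y$ by independent randomization, so the kernel is the same.} We write $c_y(\theta)$ for the quantity in Lemma~\ref{lem:max} associated with $F_y$. The scheme is
\begin{equation}\label{eq:scheme}
\Theta_1=\Theta_0,\qquad X_n=F_X^{-1}(\Theta_n),\qquad\Theta_{n+1}=F_{Y_n}(\Theta_n).
\end{equation}
Thus $\Theta_{n+1}=G_n(\Theta_0)$, where $G_n\dfn F_{Y_n}\circ\cdots\circ F_{Y_1}$ and $G_0$ is the identity. The next facts are from~\cite{SF}, and we include their proof. The second identifies (\ref{eq:scheme}) with the rule $X_{n+1}=F_X^{-1}\circ F_{\Theta_0|Y^n}(\Theta_0|Y^n)$.

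\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item The outputs are i.i.d., $\Theta_{n+1}$ is uniform and independent of $Y^n$, and $\{(\Theta_n,Y_n)\}_{n\geq1}$ is a stationary Markov chain.
\item $G_n(t)=\Prob(\Theta_0\leq t\,|\,Y^n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\Theta_n$ is uniform and independent of $Y^{n-1}$. The channel is memoryless, so $(\Theta_n,Y_n)$ is distributed as $(\Theta,Y)$ and is independent of $Y^{n-1}$. Given $Y^n$, the r.v.\ $\Theta_n$ then has the continuous c.d.f.\ $F_{Y_n}$, so $\Theta_{n+1}$ is conditionally uniform. Since the transition rule does not depend on $n$, claim (i) follows by induction. For (ii), monotonicity gives
\[
\{\Theta_{n+1}<G_n(t)\}\subseteq\{\Theta_0\leq t\}\subseteq\{\Theta_{n+1}\leq G_n(t)\},
\]
and by (i) both outer events have conditional probability $G_n(t)$.
\end{proof}

For a r.v.\ or an event $Z$ determined by $\{(\Theta_n,Y_n)\}_{n\geq1}$, we write $T^kZ$ for the same object computed from the shifted sequence $\{(\Theta_{n+k},Y_{n+k})\}_{n\geq1}$.

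\begin{example}[\it AWGN channel]\label{ex:awgn}
With a centered Gaussian input and a signal-to-noise ratio $\rho>0$,
\[
F_y(\theta)=F_X\Big(\sqrt{1+\rho}\,\big(F_X^{-1}(\theta)-\tfrac{\rho}{1+\rho}\,y\big)\Big),
\]
and (\ref{eq:scheme}) is a sequential form of the Schalkwijk--Kailath scheme.
\end{example}

\begin{example}[\it BSC]\label{ex:bsc}
With a uniform input and a crossover probability $p$, the density $f_0$ equals $2(1-p)$ on $(0,\frac12)$ and $2p$ on $(\frac12,1)$, and $f_1$ is its mirror image. Here (\ref{eq:scheme}) is the Horstein scheme.
\end{example}

\section{Conditions on Input/Channel Pairs}\label{sec:fam}

The following properties are taken from~\cite{SF}, with their labels. Only (A3) enters our main proof.
\begin{enumerate}
\item[\bf(A1)] \textit{Regularity.} For some $\eps>0$, the r.v.\ $\log\big(f_Y(\Theta)/\inf_{\xi}f_Y(\xi)\big)$ has a finite mean, where $\xi$ ranges over the points of $(\Theta-\eps,\Theta)$ with $F_Y(\xi)>\frac12F_Y(\Theta)$. The mirror condition holds to the right of $\Theta$.
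\item[\bf(A2)] \textit{Ergodicity.} The stationary chain $\{(\Theta_n,Y_n)\}$ is ergodic.
\item[\bf(A3)] \textit{No fixed points.} $\Prob(F_Y(t)=t)<1$ for every $t\in(0,1)$.
\item[\bf(A4)] $P_X$ attains the unconstrained capacity of the channel.
\item[\bf(A5)] $P_{XY}$ has a density $f_{XY}$ carried by the interior of its support, and bounded and continuous there. This interior is connected, and convex in the $y$-direction.
\end{enumerate}
The family $\Omega_A$ is defined by (A1) and (A2), the family $\Omega_B$ by (A1), (A3) and (A4), and the family $\Omega_C$ by (A1), (A3) and (A5).\footnote{For $\Omega_C$, property (A3) is phrased in~\cite{SF} as follows: each $t$ has $F_y(t)\neq t$ for some $y$ interior to the output support. The kernel is there taken to be continuous in $y$, so the inequality persists on a set of positive probability, which is (A3). No valid case is lost by this reading, because of Theorem~\ref{thm:main}(ii).} The achievability theorem of~\cite[Section 5]{SF} makes three assertions about the scheme with either optimal decoding rule:
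\begin{enumerate}[(a)]
\item On $\Omega_A\cup\Omega_B$, every rate $R<I$ is achieved.
\item On $\Omega_A$, this holds within the constraint $(\eta,\E\eta(X))$ whenever $\E|\eta(X)|<\infty$.
\item On $\Omega_C$, every rate $R<I$ is pointwise achieved, within the same constraints.
\end{enumerate}

\section{Achievability of the Mutual Information}\label{sec:main}

\subsection{Main Result}

\begin{theorem}[\it Achievability]\label{thm:main}
Consider the posterior matching scheme for an input/channel pair.
\begin{enumerate}[(i)]
\item If (A3) holds, then the optimal fixed rate and variable rate rules both achieve every rate $0<R<I$. Moreover (A2) holds, and for every measurable $\eta$ with $\E|\eta(X)|<\infty$,
\begin{equation}\label{eq:cost}
\frac1n\sum_{k=1}^n\eta(X_k)\longrightarrow\E\eta(X)\quad\text{a.s.}
\end{equation}
\item If (A3) fails, then (A2) fails, and no decoding rule achieves a positive rate.
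\end{enumerate}
\end{theorem}

Claim (ii) was observed in~\cite{SF}. It shows that pairs in $\Omega_A$ satisfy (A3). Claim (i) therefore applies to all of $\Omega_A\cup\Omega_B\cup\Omega_C$, and contains assertions (a) and (b).

\medskip\noindent{\bf Example~\ref{ex:awgn} (AWGN, continued).} $F_y(\theta)$ is strictly decreasing in $y$, so (A3) holds. Every rate below $\frac12\log(1+\rho)$ is achieved within the power constraint.

\medskip\noindent{\bf Example~\ref{ex:bsc} (BSC, continued).} For $p\neq\frac12$ the graph of $F_0$ meets the diagonal only at $0$ and $1$. Hence the Horstein scheme achieves capacity, and its chain is ergodic. In~\cite{SF} ergodicity was obtained under an irrationality condition on $p$, and Appendix A of that paper raises the question of removing it.

\begin{example}[\it Discrete channels]
Take finite alphabets and $I>0$, allowing zero transition probabilities. Some output $y$ has a likelihood $P_{Y|X}(y|x)$ that is not constant over the support of $P_X$. As in~\cite{SF}, we may relabel the inputs, and we do so in decreasing order of this likelihood. Then $F_y$ is concave and not linear, so $F_y(t)>t$ on $(0,1)$ and the theorem applies.
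\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}

For $u\in(0,1)$, define the \textit{posterior quantile}
\[
q_n=q_n(u)\dfn\min\{t\in[0,1]:G_n(t)\geq u\},
\]
so that $G_n(q_n)=u$. We first show that $q_n$ tends to the message point, and then that it does so with exponent at least $I$. Two quantiles will then enclose an interval that is both short and likely.

\begin{lemma}\label{lem:conv}
Under (A3), $q_n(u)\to\Theta_1$ a.s.\ for every $u\in(0,1)$, and the chain $\{(\Theta_n,Y_n)\}$ is ergodic.
\end{lemma}
\begin{proof}
Fix $t$. By martingale convergence, $G_n(t)$ tends a.s.\ to $G\dfn\Prob(\Theta_1\leq t\,|\,Y_1,Y_2,\ldots)$. The function $v(s)\dfn\E|F_Y(s)-s|$ is continuous on $[0,1]$, and by (A3) it is positive on $(0,1)$. Since $Y_{n+1}$ is independent of $G_n(t)$, bounded convergence gives
\[
\E v(G)=\lim_n\E v(G_n(t))=\lim_n\E|G_{n+1}(t)-G_n(t)|=0 .
\]
So $G\in\{0,1\}$ a.s., and $\E(\ind\{\Theta_1\leq t\}-G)^2=\E\, G(1-G)=0$. Thus a.s.\ $G_n(t)\to\ind\{\Theta_1\leq t\}$ for all rational $t$, which forces $q_n(u)\to\Theta_1$.

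In particular $\Theta_1=\psi(Y_1,Y_2,\ldots)$ a.s.\ for a measurable $\psi$. By stationarity $\Theta_n=\psi(Y_n,Y_{n+1},\ldots)$ a.s.\ for all $n$. The outputs are i.i.d., so the chain is ergodic.
\end{proof}

\begin{lemma}\label{lem:speed}
Under (A3), for every $u\in(0,1)$,
\[
\liminf_{n\to\infty}\frac1n\log\frac{1}{|q_n(u)-\Theta_1|}\geq I\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
Let $d_n\dfn|q_n-\Theta_1|$. It is a.s.\ positive, since $d_n=0$ implies $\Theta_{n+1}=u$. By the definition of $G_n$, we have $G_n(t)\geq u$ if and only if $F_{Y_1}(t)\geq Tq_{n-1}$. Taking the least such $t$ and using continuity,
\begin{equation}\label{eq:shift}
F_{Y_1}(q_n)=Tq_{n-1}.
\end{equation}
Also $F_{Y_1}(\Theta_1)=T\Theta_1$. The ratio of the two errors is therefore the slope of a chord:
\[
s_n\dfn\frac{Td_{n-1}}{d_n}=\frac{F_{Y_1}(q_n)-F_{Y_1}(\Theta_1)}{q_n-\Theta_1}.
\]
Let $Z_L\dfn\inf_{n\geq L}\log s_n$. Given $Y_1$, the r.v.\ $\Theta_1$ has a density, so a.s.\ $F_{Y_1}$ is differentiable at $\Theta_1$ with derivative $f_{Y_1}(\Theta_1)$. Since $q_n\to\Theta_1$,
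\[
\log c_{Y_1}(\Theta_1)\;\leq\;Z_L\;\uparrow\;\log f_{Y_1}(\Theta_1)\quad\text{a.s.\ as }L\to\infty .
\]
Lemma~\ref{lem:max}, applied given $Y_1$, yields $\Prob(\log c_{Y_1}(\Theta_1)<-a)\leq2^{1-a}$. Hence every $Z_L$ is integrable, and $\E Z_L\to I$ by monotone convergence and (\ref{eq:MI}).

Now telescope. For $n\geq L$, since no error exceeds $1$,
\[
\log\frac1{d_n}\;\geq\;\log\frac{T^{n-L+1}d_{L-1}}{d_n}\;=\;\sum_{k=0}^{n-L}T^k\log s_{n-k}\;\geq\;\sum_{k=0}^{n-L}T^kZ_L .
\]
By the ergodic theorem, $\liminf_n\frac1n\log\frac1{d_n}\geq\E Z_L$ a.s. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Lemma~\ref{lem:conv} gives (A2), and the ergodic theorem then gives (\ref{eq:cost}). Fix $0<R<I$. The interval
\[
J_n(\delta)\dfn\big(q_n(\delta/2),\;q_n(1-\delta/2)\big)
\]
has posterior probability $1-\delta$. By Lemma~\ref{lem:speed}, $\Prob(|J_n(\delta)|>2^{-nR})\to0$ for each fixed $\delta\in(0,1)$, and hence also along some nonincreasing sequence $\delta_n\to0$. As $\Theta_{n+1}$ is uniform, the events
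\begin{equation}\label{eq:good}
E_n\dfn\big\{|J_n(\delta_n)|\leq2^{-nR},\ \ \delta_n<\Theta_{n+1}<1-\delta_n\big\}
\end{equation}
have probability tending to one. On $E_n$, comparison with $J_n(\delta_n)$ shows that each optimal rule selects an interval of length at most $2^{-nR}$ and posterior probability at least $1-\delta_n$. This interval contains $\Theta_0$. Otherwise it would lie on one side of $\Theta_0$, and have posterior probability at most $\max(\Theta_{n+1},1-\Theta_{n+1})<1-\delta_n$. This proves (\ref{eq:ach}).

(ii) Suppose $F_Y(t)=t$ a.s.\ for some $t\in(0,1)$, so that $G_n(t)=t$ a.s. On the event $\{\Theta_0\leq t\}$ we then have $\Theta_n\leq t$ for all $n$, whereas (A2) would force a limiting frequency $t<1$. Furthermore, an interval that misses $t$ has posterior probability at most $\max(t,1-t)$. An interval of length at most $2^{-nR}$ that contains $t$ can contain $\Theta_0$ only if $|\Theta_0-t|\leq2^{-nR}$. So the probability in (\ref{eq:ach}) is at most $\max(t,1-t)+2^{1-nR}$.
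\end{proof}

\section{Pointwise Achievability}\label{sec:pointwise}

We turn to assertion (c). It depends on the channel law at individual inputs, which $P_{XY}$ alone does not determine. For pairs in $\Omega_C$ we therefore take the conditional densities to be the ratios $f_{XY}/f_X$ and $f_{XY}/f_Y$, with $0<f_X<\infty$ at every input $F_X^{-1}(\theta)$.

\subsection{A Counterexample}

\begin{theorem}\label{thm:counter}
There is a pair in $\Omega_C$ for which the posterior matching scheme does not pointwise achieve any positive rate, under any decoding rule.
\end{theorem}

In the construction, the inputs $\frac14,\frac18,\ldots$ all produce the same output distribution, and the encoder may remain among them forever.

\begin{proof}
\textit{The pair.} Let $K\dfn\{2^{-k}:k\geq2\}$. For $y\in(-2,1)$ set $H(1,y)=0$, and for $t\in K$ set
\[
H(t,y)\dfn\begin{cases}\min(t,y)&y\geq0,\\[2pt]-\frac12\min(t,|y|/2)&y<0.\end{cases}
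\]
Between consecutive points $a<b$ of $K\cup\{1\}$, interpolate by
\[
H\big(a+s(b-a),y\big)\dfn H(a,y)+\big(H(b,y)-H(a,y)\big)(3s^2-2s^3),\qquad0\leq s\leq1 .
\]
Define $f_y(t)\dfn1+\partial_tH(t,y)$. On $[a,b]$ this equals
\[
1+\frac{H(b,y)-H(a,y)}{b-a}\cdot6s(1-s),
\]
where the quotient lies in $[-\frac12,1]$ and the last factor in $[0,\frac32]$. So $f_y(t)$ is jointly continuous on $(0,1)\times(-2,1)$, takes values in $[\frac14,\frac52]$, and equals $1$ when $t\in K$.

For $t\in K\cup\{1\}$ we have $\int_{-2}^1H(t,y)\,dy=0$, and hence $\int_{-2}^1f_y(t)\,dy=3$ for all $t$. Since $H(0^+,y)=H(1,y)=0$, we also have $\int_0^1f_y(t)\,dt=1$. Thus $f_{XY}(x,y)\dfn\frac13f_y(x)$ is a density on the rectangle with uniform marginals. For this pair $X=\Theta$ and $F_y(t)=t+H(t,y)$. Continuity and the two-sided bound give (A5) and (A1). Property (A3) holds because $H(t,y)>0$ for all $t\in(0,1)$ and $y>0$. So the pair is in $\Omega_C$.

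\textit{Two indistinguishable messages.} Let $w(y)=2$ for $y\geq0$ and $w(y)=\frac12$ for $y<0$. By construction,
\begin{equation}\label{eq:lattice}
F_y(t)=w(y)\,t\qquad\text{whenever }t\in K\text{ and }|y|\geq2t .
\end{equation}
Under $\Prob$ the outputs are i.i.d.\ and uniform on $(-2,1)$. The products $W_n\dfn\prod_{k=1}^nw(Y_k)$, with $W_0=1$, therefore satisfy $\frac1n\log W_n\to-\frac13$ a.s. By Borel--Cantelli, a.s.\ $|Y_n|\geq n^{-2}$ for all large $n$. Hence $\sup_{k\geq0}W_k/|Y_{k+1}|$ is a.s.\ finite, and we can choose $\theta^*\in K$ so small that the events
\[
B_n\dfn\big\{8\theta^*W_k\leq|Y_{k+1}|\ \text{ for }0\leq k<n\big\}
\]
satisfy $\Prob(B_n)\geq\frac12$ for all $n$.

Let $\theta\in\{\theta^*,\theta^*/2\}$. On $B_n$, for each $k<n$, the number $\theta W_k$ is a power of two not exceeding $|Y_{k+1}|/8\leq\frac14$. Induction using (\ref{eq:lattice}) gives $G_k(\theta)=\theta W_k\in K$ for all $k<n$. The density of $Y^n$ under $\Prob_\theta$, relative to its law under $\Prob$, is $\prod_{k<n}f_{Y_{k+1}}(G_k(\theta))$, and this equals $1$ on $B_n$. So both message points induce the same output law as $\Prob$ on $B_n$.

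Once $2^{-nR}<\theta^*/2$, no interval of length at most $2^{-nR}$ contains both points. Every output sequence in $B_n$ is then a failure for at least one of them, so their two failure probabilities sum to at least $\frac12$.
\end{proof}

\begin{remark}
Assertion (c) is derived in~\cite[Appendix B]{SF} from Harris recurrence, which in turn rests on the claim that the two-step transition law has a density. This can fail when $F_y(\theta)$ is constant over an interval of $y$'s. In the example, the chain started at $\theta^*$ stays in $K$ forever with probability at least $\frac12$.
\end{remark}

\subsection{A Corrected Statement}

Consider the following properties, each required for every $\theta\in(0,1)$.
\begin{enumerate}
\item[\bf(D1)] $\Prob_\theta\big(c_{Y_1}(\theta)>0\big)=1$.
\item[\bf(D2)] $\inf_n\Prob_\theta(\Theta_n\in N)=0$ for every Borel set $N$ of Lebesgue measure zero.
\end{enumerate}
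Conditions like (D2) are a familiar way of passing from almost all to all starting points of a Markov chain~\cite{RR}. It holds if $\Theta_2$ has a density under every $\Prob_\theta$. It also holds if the law of $\Theta_n$ tends to $\U$ in total variation from every starting point, which is the property used in~\cite{SF}.

\begin{theorem}[\it Pointwise achievability]\label{thm:pointwise}
Let an input/channel pair satisfy (A3), (D1) and (D2). Then both optimal rules pointwise achieve every rate $0<R<I$, and (\ref{eq:cost}) holds under every $\Prob_\theta$ whenever $\E|\eta(X)|<\infty$.
\end{theorem}

\begin{corollary}\label{cor:C}
For a pair in $\Omega_C$, the conclusion of Theorem~\ref{thm:pointwise}, including its statement about (\ref{eq:cost}), holds if and only if (D2) does.
\end{corollary}

Both are proved in Appendix~\ref{app}. Thus, if the input constraints in assertion (c) are required for each message point, (D2) is exactly the missing hypothesis.

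\begin{example}[\it Additive noise]
Pointwise achievability is claimed in~\cite{SF} for four pairs, each with an additive noise $Z$. Let $x=F_X^{-1}(\theta)$. Over the outputs that $x$ can produce, $F_y(\theta)$ is as follows.
\begin{itemize}
\item Gaussian input and noise: see Example~\ref{ex:awgn}.
\item Input and noise uniform on $(0,1)$: $x/y$ for $y\leq1$, and $1-\frac{1-x}{2-y}$ for $y>1$.
\item Input and noise exponential with mean $1$: $x/y$.
\item Exponential noise with mean $b$, and the optimal input of mean $a$: a positive function of $\theta$ times $e^{-ay/(b(a+b))}$.
\end{itemize}
Each is piecewise smooth in $y$ with a nonzero derivative. This gives (A3), and shows that $\Theta_2$ has a density under $\Prob_\theta$, which gives (D2). Also $f_y(\theta)=f_Z(y-x)/f_Y(y)$, where $x$ is continuous in $\theta$, and $f_Z$ is a.s.\ positive and continuous at the realized noise. This gives (D1). All four claims therefore stand.
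\end{example}

\section{Discussion}\label{sec:disc}

For finite mutual information, the absence of fixed points is the only condition that posterior matching needs with a uniform message point. The proof shows why the other assumptions can be dropped. Regularity controls the infimum of the posterior density near the message point, but interval lengths depend only on its averages, and Lemma~\ref{lem:max} controls those for every channel. Ergodicity follows once the message can be recovered from the outputs. The capacity assumption served as a substitute for ergodicity, and so is not needed either.

The argument gives no bound on how fast the error probability decays, so it does not replace the error analysis in~\cite{SF}. We also do not claim that (D2) is necessary for pointwise achievability of the rate alone. In particular, (D2) always fails for a finite output alphabet, where the encoder can reach only countably many states from a given message point. Pointwise achievability in that case is outside the scope of both assertion (c) and Theorem~\ref{thm:pointwise}.

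\appendix
\section{Proofs for Individual Message Points}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
By (D1) and the Markov property, $\Prob_\theta$-a.s.\ all the $c_{Y_k}(\Theta_k)$ are positive and all the $\Theta_k$ lie in $(0,1)$.

Fix $\theta$ and $\eps>0$. Let $N$ be a null set that carries the singular parts of the laws of all the $\Theta_n$ under $\Prob_\theta$. By (D2) there is an $m$ with $\Prob_\theta(\Theta_{m+1}\in N)<\eps$. Outside $N$ the law of $\Theta_{m+1}$ has an integrable density $h$. By the Markov property, every event $A$ satisfies
\[
\Prob_\theta(T^mA)\leq\eps+\E\big[h(\Theta_1)\ind_A\big],
\]
and therefore
\begin{equation}\label{eq:transfer}
\Prob(A_n)\to0\quad\Longrightarrow\quad\limsup_n\Prob_\theta(T^mA_n)\leq\eps .
\end{equation}
The event that the convergence in (\ref{eq:cost}) fails is $\Prob$-null and is unchanged by the shift. As $\eps$ is arbitrary, it is also $\Prob_\theta$-null.

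Now fix $R<R'<I$. The proof of Theorem~\ref{thm:main} gives a nonincreasing $\gamma_n\to0$ with $\Prob(|J_n(\gamma_n)|>2^{-nR'})\to0$. Set $\delta_n\dfn\gamma_{\lceil n/2\rceil}$, which depends on neither $\theta$ nor $\eps$. For $n\geq2m$ we have $\delta_n\geq\gamma_{n-m}$, so the events
\[
A_n\dfn\big\{|J_{n-m}(\delta_n)|>2^{-(n-m)R'}\big\}\cup\big\{\Theta_{n-m+1}\notin(\delta_n,1-\delta_n)\big\}
\]
satisfy $\Prob(A_n)\to0$.

Outside $T^mA_n$ we have $\delta_n<\Theta_{n+1}<1-\delta_n$. By monotonicity, $\Theta_{k+1}$ then lies in the interval $T^kJ_{n-k}(\delta_n)$ for each $k<m$. By (\ref{eq:shift}), $F_{Y_{k+1}}$ maps the endpoints of this interval to those of $T^{k+1}J_{n-k-1}(\delta_n)$, and so multiplies its length by at least $c_{Y_{k+1}}(\Theta_{k+1})$. Consequently, outside $T^mA_n$,
\[
|J_n(\delta_n)|\leq2^{-(n-m)R'}\prod_{k=1}^m\frac1{c_{Y_k}(\Theta_k)} .
\]
The product is a.s.\ finite and does not depend on $n$, so the right-hand side is eventually below $2^{-nR}$. With (\ref{eq:transfer}), the events (\ref{eq:good}) satisfy $\liminf_n\Prob_\theta(E_n)\geq1-\eps$, and hence $\Prob_\theta(E_n)\to1$. We showed in Section~\ref{sec:main} that both rules succeed on $E_n$.
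\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
Under (A5), the interior of the support projects onto an open interval of inputs, which $F_X$ maps homeomorphically onto $(0,1)$. In particular $F_X(X_n)=\Theta_n$.

\textit{Necessity.} For a null set $N$, apply (\ref{eq:cost}) under $\Prob_\theta$ to $\eta=\ind_N\circ F_X$. Bounded convergence gives $\frac1n\sum_{k=1}^n\Prob_\theta(\Theta_k\in N)\to0$, and (D2) follows.

\textit{Sufficiency.} We only need to verify (D1). Write $x(\xi)=F_X^{-1}(\xi)$, so that
\begin{equation}\label{eq:ratio}
f_y(\xi)=\frac{f_{XY}(x(\xi),y)}{f_X(x(\xi))\,f_Y(y)} .
\end{equation}
Fix $\theta$. Under $\Prob_\theta$, the first output $y$ a.s.\ satisfies $f_{XY}(x(\theta),y)>0$ and $f_Y(y)<\infty$. For such a $y$, the numerator in (\ref{eq:ratio}) lies between two positive constants on an open rectangle around $(\theta,y)$.

We claim that $f_X(x(\cdot))$ is bounded near $\theta$. Take $\eps$ from (A1), and consider the points $(\theta',y')$ of the rectangle with
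\[
\theta<\theta'<\theta+\eps\qquad\text{and}\qquad F_{y'}(\theta)>\tfrac12F_{y'}(\theta').
\]
For almost every $y'$ in the rectangle's range, $F_{y'}(\theta)>0$, so these inequalities hold for all $\theta'$ slightly above $\theta$. Such points thus have positive probability. By (A1), one of them has $f_{y'}$ bounded away from zero on a neighborhood of $\theta$, and (\ref{eq:ratio}) at $y'$ proves the claim.

Now (\ref{eq:ratio}) at $y$ gives $f_y\geq\alpha$ on $(\theta-r,\theta+r)\subseteq(0,1)$ for some $\alpha,r>0$. Since $F_y$ is monotone, $c_y(\theta)\geq\alpha r>0$.
\end{proof}

\end{document}
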